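# Single-Path Routing of K Traffic Profiles within log K · poly(log log N) of Optimal in Undirected Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We study fixed single-path routing of $K$ traffic profiles in an undirected network with $N$ nodes and equal link capacities. The objective is the maximum link load, averaged over the profiles. Kashyap, Bhattacharjee, La, Shayman and Tabatabaee obtained the approximation ratio $O(\log(KN)/\log\log(KN))$ by randomized rounding. We give a randomized algorithm with expected polynomial running time and ratio $(2+\ln K)(\log\log N)^{O(1)}$. It needs no assumption on the topology or on path lengths. The term $\ln K$ can be replaced by the entropy of the profiles' shares of the fractional cost. A lower bound shows that the integrality gap of our linear program is $\log\min\{K,N\}$, for $K\ge2$, up to a factor $(\log\log N)^{O(1)}$.

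Keywords: Traffic engineering, Unsplittable flow, Vector demands, Congestion minimization, Well-linked decomposition.

## I. Introduction

A network operator who wants to avoid both reconfiguration and traffic splitting must choose one path per demand and keep it as the traffic changes. Kashyap et al. [1] describe the changing traffic by $K$ profiles with known probabilities, and minimize the mean of the maximum link load. They solve a linear program (LP) and sample a path for each demand independently. Their Theorem 4.1 bounds the approximation ratio by $O(\log(KN)/\log\log(KN))$.

The dependence on $N$ in this bound comes from the rounding method. In a large network, independent choices overload some link, even when there are few profiles. We show that when links are bidirectional, rerouting reduces this dependence to a polynomial in $\log\log N$, while the dependence on $K$ stays logarithmic. Our results hold in the model of [1], with undirected links of equal capacity:

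- Any multi-path routing can be converted to a single-path routing that is good for all profiles at once. Suppose profile $k$ has maximum link load $\sigma_k$ and largest demand $d_k$. Its new maximum load is at most $(\log\log N)^{O(1)}(\sigma_k+(1+\ln k)d_k)$.
- This gives the approximation ratio $(2+\ln K)(\log\log N)^{O(1)}$. For polylogarithmically many profiles, the ratio falls from $O(\log N/\log\log N)$ to $(\log\log N)^{O(1)}$. It is $o(\log N/\log\log N)$ whenever $\log K\le(\log N)^{1-\epsilon}$ for a fixed $\epsilon>0$.
- With $M=\min\{K,N\}$, the LP has integrality gap $\Omega(\log M/\log\log M)$. For $K\le N$, no analysis against this LP can therefore improve our ratio by more than $(\log\log N)^{O(1)}$.

### A. Related Work

For one profile, Raghavan and Thompson [2] proved the ratio $O(\log N/\log\log N)$. A standard expectation argument extends it to every $K$ (Section IV-B), so this is the bound against which we compare. We know of no better published bound for general undirected networks.

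Better bounds are known when the fractional paths have at most $d$ links [3]. In particular, the partial resampling algorithm of Harris and Srinivasan [4] gives $O(\log(Kd)/\log\log(Kd))$ for $K$ profiles. In general, however, $d$ may be polynomial in $N$. One could also add up the normalized profiles and run a single-profile algorithm, but this reduction loses a factor $K$.

Some dependence on $\log\log N$ is necessary. One profile is already hard to approximate within $\Omega(\log\log N/\log\log\log N)$, unless NP has randomized quasi-polynomial time algorithms [5]. Under the same assumption, the hardness in directed networks is $\Omega(\log N/\log\log N)$ [6].

Rao and Zhou [7], Andrews [8] and Chuzhoy [9] route an inverse polylogarithmic fraction of the demands with low congestion, the first in highly connected graphs. Chalermsook, Chuzhoy, Ene and Li [10] route such a fraction of every large demand. From this line of work we take the contraction of well-linked sets, and Chuzhoy's method of improving the contraction whenever a routing attempt fails. We use theorems of [10]–[13] as black boxes. Our treatment of nested clusters is inspired by Bojańczyk and Pilipczuk [14], who show in another setting that connection requests can be spread out except along path-like structures.

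Section II states the problem and Section III gives the LP. Section IV presents the algorithm and its guarantees. Section V proves the lower bound, and Section VI concludes. The main theorem is proved in the Appendix.

## II. Network Model and Problem Statement

The network is a simple undirected graph $G=(V,E)$ with $N\ge16$ nodes and unit capacities. Traffic in both directions counts toward the load of a link. There is at most one demand per ordered pair of nodes. Demand $i$ has size $t_i^k\ge0$ in profile $k$, and profile $k$ occurs with probability $p_k$. We write $d_k=\max_i t_i^k$ and ignore profiles with $d_k=0$. The symbol $\log$ denotes the base 2 logarithm.

A routing $f$ gives each demand a distribution over paths between its ends. Let $f_i^e$ be the probability that demand $i$ uses link $e$. Define

$$\sigma_k(f)=\max_{e}\sum_i t_i^kf_i^e,\qquad \mathrm{cost}(f)=\sum_{k=1}^Kp_k\sigma_k(f).\tag{1}$$

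In a single-path routing, each distribution is supported on one path. The least cost of such a routing is $\mathrm{OPT}$.

## III. Linear Program for Splittable Traffic

We use the following relaxation, in which $f_i^e$ is the total flow of demand $i$ in the two directions of $e$.

$$\begin{aligned}\text{Minimize }&\sum_kp_kb_k\\ \text{s.t. }&\sum_it_i^kf_i^e\le b_k&&\forall e,k\\ &d_k\le b_k&&\forall k\\ &f_i\text{ is a unit flow between the ends of }i&&\forall i.\end{aligned}\tag{2}$$

This is the LP of [1] with the constraints $d_k\le b_k$ added. Without them, one demand spread over many disjoint paths already gives a gap linear in $N$. Every single-path routing satisfies them, so the optimal value $y^*$ is at most $\mathrm{OPT}$. Path decomposition turns an optimal solution into a routing.

## IV. Single Path Routing of Traffic Flows

### A. Hierarchical Rounding

The algorithm builds a tree of nested vertex sets, called clusters, each with polylogarithmically many boundary edges. The *torso* of a cluster is obtained by contracting each of its children, and also its exterior, to a vertex. The demands are rounded separately in each torso. The resulting paths are then joined inside the clusters by fixed systems of paths, called *routers*.

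The tree can be deep, so we must prevent the loads of nested routers from accumulating. Certain clusters are designated as *checkpoints*, and all connecting traffic inside a checkpoint is rerouted. Its router is built from minimum-cost flows, whose dual potentials identify the edges on which this traffic may concentrate. We separate the ends of all such edges within $(\log\log N)^{O(1)}$ levels. The load inherited by the next checkpoints then shrinks geometrically.

**Algorithm 1** Hierarchical Rounding

1. Reduce the maximum degree to five, and make the whole vertex set a checkpoint.
2. For each checkpoint $X$ with more than one vertex:
   - (a) Build its router, unless it is the root, and split off one vertex.
   - (b) Refine the parts until every potential of the router is constant on each part, routing the torsos along the way.
   - (c) Divide each part into new checkpoints, and route its torso.
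3. Join the torso paths from the top down, rerouting at every checkpoint.

*Theorem 4.1:* There are an absolute constant $C$ and a randomized algorithm with expected polynomial running time with the following property. Given an instance as in Section II and a routing $f$, the algorithm finds a single-path routing $\hat f$ such that

$$\sigma_k(\hat f)\le(\log\log N)^C\big(\sigma_k(f)+(1+\ln k)d_k\big)\qquad\text{for all }k=1,\dots,K.$$

*Proof:* See Appendix.

For an optimal solution of (2), let $q_k=p_kb_k/y^*$. Its entropy $\mathrm{Ent}(q)=\sum_kq_k\ln(1/q_k)$ is at most $\ln K$.

*Corollary 4.2:* A single-path routing of cost at most $(2+\mathrm{Ent}(q))(\log\log N)^Cy^*$ can be found in expected polynomial time. The approximation ratio is therefore at most $(2+\ln K)(\log\log N)^C$.

*Proof:* Number the profiles so that $q_1\ge q_2\ge\cdots$, which gives $k\le1/q_k$. By Theorem 4.1, $\sigma_k(\hat f)\le(\log\log N)^C(2+\ln(1/q_k))b_k$. Multiply by $p_k$ and sum. $\square$

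### B. Independent Rounding

For very large $K$ we use the following standard estimate, and keep the better of the two routings.

*Proposition 4.3:* For every $K$, sampling the paths independently from an optimal solution of (2) has expected cost $O(\log N/\log\log N)\,y^*$.

*Proof:* Fix $k$, and let $Y_e$ be the load of $e$ divided by $b_k$. It is a sum of independent terms in $[0,1]$ and has mean at most one. Hence $\mathbb E\exp(\theta Y_e)\le\exp(e^\theta-1)$ for $\theta>0$. Jensen's inequality gives $\mathbb E\max_eY_e\le(\ln|E|+e^\theta)/\theta$. Take $\theta=\ln\ln N$ and sum over the profiles. $\square$

## V. Lower Bound and Discussion

*Theorem 5.1:* For all sufficiently large $K$ and $N$, there is an instance with $\mathrm{OPT}/y^*=\Omega(\log M/\log\log M)$, where $M=\min\{K,N\}$.

*Proof:* Let $r\ge2$ and $J=\binom{r^2}{r}$. A gadget has two nodes $u,v$ joined by $r$ paths of length two. It carries $r^2$ demands, each from a private leaf at $u$ to a private leaf at $v$. Take $J$ gadgets and join their nodes $u$ by a path.

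A profile gives size one to $r$ demands in each gadget, and size zero to the others. Splitting every demand evenly shows that $y^*=1$ for any collection of such profiles.

Fix a single-path routing. In each gadget, some $r$ demands share a link. A uniformly random profile thus has maximum load $r$ with probability at least $1-(1-1/J)^J>0.63$.

Draw $K_0=\lceil31r^2J\ln r\rceil$ profiles independently and give them equal probabilities. By Hoeffding's inequality, the routing costs less than $r/2$ with probability at most $e^{-K_0/30}$. There are $r^{r^2J}$ routings, so for some draw all of them cost at least $r/2$.

This instance has at most $K_0$ nodes, and $\log K_0=O(r\log r)$. Choose the largest $r$ with $K_0\le M$. Then add unused leaves, and split profiles into identical copies, to reach $N$ and $K$. $\square$

Together, Corollary 4.2, Proposition 4.3 and Theorem 5.1 determine the integrality gap up to $(\log\log N)^{O(1)}$. Theorem 5.1 concerns the LP and is not a computational hardness result.

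## VI. Conclusion

In undirected networks with equal capacities, fixed single-path routing of $K$ profiles can be approximated within $(2+\ln K)(\log\log N)^{O(1)}$. The result is asymptotic: the constants are large, and we have not optimized the exponent. We leave open whether the product can be replaced by a sum of the form $O(\log K/\log\log K)+(\log\log N)^{O(1)}$.

## Appendix: Proof of Theorem 4.1

### A. Conventions and Tools

We may assume that $G$ is connected. We may also assume that $N$ exceeds a large constant, because every routing has $\sigma_k\le N^2d_k$.

Divide profile $k$ by $\sigma_k(f)+(1+\ln k)d_k$. Each demand now carries a weight vector $w$ with

$$0\le w^k\le1/(1+\ln k).$$

We will divide the route of a demand into parts. A demand or such a part is an *item*, and it carries the vector of its demand. The *load* of a family of items is $\max_k\sum w^k$. The *expected load* of a random family is $\max_k\mathbb E\sum w^k$. Thus $f$ has expected load at most one on each edge.

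Set

$$L=\lceil\log N\rceil,\quad \ell=\lceil\log L\rceil,\quad\alpha=\ell^{-2},\quad\beta=\alpha^2/2,\quad W=2\ell^8,\quad W'=W/\beta,$$
$$\varepsilon=L^{-c_0-16},\qquad z=L^6/\varepsilon^2,$$

where $c_0$ is the constant in (T4) below. Note that $\log z=O(\ell)$. Our goal is a single-path routing of load $\ell^{O(1)}$.

Graphs may have parallel edges. All graphs and families of items have size $N^{O(1)}$. Walks are shortened to simple paths when needed, which never increases a load. Each randomized step has a checkable outcome and is repeated until it succeeds.

For a vertex set $U$, let $\delta(U)$ be the set of edges leaving it, and let $\mathrm{vol}(U)$ be the sum of its degrees. We call $|\delta(U)|$ its *boundary*. A *port* of $Y$ is a vertex of $Y$ incident with $\delta(Y)$. The set $Y$ is *$\alpha$-linked* if, for every $U\subseteq Y$,

$$|E(U,Y\setminus U)|\ge\alpha\min\{|\delta(U)\cap\delta(Y)|,\ |\delta(Y\setminus U)\cap\delta(Y)|\}.$$

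A graph has *expansion* at least $\lambda$ if $|\delta(U)|\ge\lambda|U|$ for all sets $U$ containing at most half of its vertices.

We use four published results, stated here for our parameters. All of them come with polynomial-time algorithms.

**(T1)** [11, Theorem 3] A set $S$ with $|\delta(S)|\le z^2$ can be partitioned into $\alpha$-linked sets. Each has boundary at most $|\delta(S)|$, and their boundaries sum to at most $1.2|\delta(S)|$. The linkedness in [11] is $\Omega(\log^{-3/2}|\delta(S)|)$, which exceeds $\alpha$.

**(T2)** [12] On an even number $m$ of terminals, there is a randomized strategy that proposes $O(\log^2m)$ bisections in sequence. Each is answered by an arbitrary perfect matching across it. With high probability, the union of the matchings has expansion at least $1/2$.

**(T3)** [13] A connected graph has a laminar family $\mathcal S$ of proper vertex subsets, with each vertex in $O(L)$ of them, that has the following property. Scalar demands that send at most $|\delta(S)|$ across every $S\in\mathcal S$ can be routed fractionally with congestion $O(L^4)$.

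**(T4)** [10] There is an absolute integer $c_0$ with the following property. Suppose scalar demands $D(u,v)$ can be routed fractionally with congestion one. Then, with high probability, one can find $\lfloor D(u,v)/L^{c_0}\rfloor$ paths for every pair, with total congestion $O(1)$.

We also need three basic lemmas. The first is a weighted form of the read-$q$ tail bound [15].

*Lemma A.1:* Let $Y_j\in[0,a]$ be functions of independent random variables, each of which affects at most $q$ of the $Y_j$. If $\mathbb E\sum Y_j\le\nu$, then for $s\ge0$,

$$\Pr\Big[\sum Y_j\ge3\nu+s\Big]\le\exp\big(-(\nu+s)/(qa)\big).$$

*Proof:* Finner's inequality [16] gives

$$\mathbb E\exp\Big(\sum Y_j/(qa)\Big)\le\prod_j\big(\mathbb E\exp(Y_j/a)\big)^{1/q}\le\exp\big((e-1)\nu/(qa)\big).$$

Apply Markov's inequality. $\square$

The second lemma adapts short-path rounding [3], [4] to our normalization.

*Lemma A.2:* Suppose each item has an efficiently samplable random set of resources, out of $N^{O(1)}$ resources. Suppose every resource has expected load at most $\mu$, where $\mu\ge1$.

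(a) One can choose $R=O(L)$ candidate sets per item so that a uniform choice among them has expected load at most $4\mu$.

(b) If all sets have size at most $d$, one can choose one set per item with load $O(\mu+\ell+\log d)$.

*Proof:* (a) Sample the candidates independently. By Lemma A.1, a given resource exceeds $3\mu+1$ in profile $k$ with probability at most $(ek)^{-R}$. Take a union bound.

(b) Each item chooses uniformly among its candidates. Fix a resource, a profile $k$ and an integer $j\ge0$, and put $a=2^{-j}/(1+\ln k)$. Let $\nu$ be the expected weight on this resource, in this profile, from the items with $w^k\in(a/2,a]$.

If $\nu>0$, define the bad event that this weight exceeds $3\nu+A2^{-j/2}$. Its probability is at most $xe^{-\nu/a}$, where $x=(ek)^{-A2^{j/2}}$. It depends on at most $2R\nu/a$ items.

The values $x$ of the events that depend on any one item sum to $O(Rde^{-A})$. For a suitable $A=O(\ell+\log d)$, this is at most $1/(4R)$. The product of $1-x'$ over the events that share an item with our event is then at least

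$$\exp\Big(-2\cdot\frac{2R\nu}{a}\cdot\frac1{4R}\Big)=e^{-\nu/a}.$$

So the asymmetric local lemma applies. There are polynomially many bad events, and the Moser–Tardos algorithm [17] avoids them all. Summing over $j$ gives load at most $12\mu+4A$. $\square$

The third lemma uses random intermediate vertices, as in [18].

*Lemma A.3:* Consider a graph with $m$ vertices, degrees at most $\Delta$ and expansion at least $\lambda$. Let $P$ be the lazy walk that takes each incident edge with probability $1/(2\Delta)$. For some $t=O((\Delta/\lambda)^2\log m)$, each vertex pair has a random connecting path of length at most $2t$ with the following property. If the item ends at each vertex $v$ have expected weight $y(v)$ in some profile, then the expected weight on each edge is at most

$$2\sum_{s=0}^t\|P^sy\|_\infty\le2(t+1)\|y\|_\infty.$$

*Proof:* The matrix $P$ is symmetric and stochastic. By Cheeger's inequality, all entries of $P^t$ are at least $1/(2m)$. Choose a uniform vertex. From both ends, run a $t$-step walk conditioned to finish at that vertex. Each trajectory is at most twice as likely as under the unconditioned walk. $\square$

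**Reducing the degree.** Replace each vertex of degree $d$ by a $d\times d$ grid, and attach its $j$th edge at $(j,j)$. The demand ends at this vertex have load at most $d$. Lemma A.2 assigns them to diagonal vertices with load $O(\ell)$ each. Route from $(i,i)$ to $(j,j)$ along row $i$ and column $j$.

Contracting the grids converts any routing back to the original graph. From now on, $G$ has maximum degree five and $f$ has expected load $O(\ell)$.

### B. Clusters and Routers

A *cluster* is a $\beta$-linked set with boundary at most $z^2$. We will build a tree of clusters with root $V$ and singleton leaves. The children of each node partition it, and a node may have only one child.

The *torso* of a node $Y$ is obtained from $G$ by contracting each child, contracting $V\setminus Y$ (if nonempty) to a vertex $o$, and deleting loops. Demands whose ends are identified are dropped. The others inherit from $f$ a fractional routing of expected load $O(\ell)$.

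To *route* a torso is to find simple paths for its demands with load $\ell^{O(1)}$. A torso with at most $z^3$ edges is *small*. Lemma A.2 routes a small torso with load $O(\ell)$.

A *request* to $Y$ is an item that must be routed in $G[Y]$ between two ports.

*Lemma A.4 (routers):* For a cluster $Y\ne V$, one can compute at most $\gamma=O(\ell^2)$ families of directed paths in $G[Y]$, each with a potential $\varphi:Y\to\mathbb Z$, such that the following hold.

(i) Each family has at most $W|\delta(Y)|$ paths. They can be extended at both ends by edges of $\delta(Y)$ so that the family uses every edge at most $W'$ times.

(ii) The potential is nondecreasing along each path of its family. Call an edge of $G[Y]$ *sloped* if its ends have different potentials. The family uses each sloped edge at least once, and each other edge of $G[Y]$ at most once.

(iii) Any requests whose ends have load at most $\Lambda$ at each port can be routed by concatenating these paths, in either direction, with load $O(\Lambda/\ell^3+\ell)$ per path.

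*Proof:* Place $W$ terminals at the inner end of each edge of $\delta(Y)$, and run (T2). Given a bisection, let one side supply a unit per terminal and let the other side absorb a unit per terminal. The net supply of $U\subseteq Y$ is at most the smaller of the numbers of terminals in $U$ and in $Y\setminus U$. By linkedness, the flow is feasible with edge capacities $W'$.

Choose an integral flow $g$ that minimizes $\sum_e\max\{|g_e|-1,0\}$. Its path decomposition, with trivial paths allowed, gives the family and the matching. This proves (i).

By optimality, there is an integral $\varphi$ such that $\varphi(u)-\varphi(v)$ is at most the marginal cost of sending a unit from $v$ to $u$, whenever capacity permits. That cost is at most $0$ if $g(u\to v)\ge0$, and it equals $-1$ if $g(u\to v)\ge2$. Thus flow never descends, unused edges are not sloped, and edges carrying two or more units are sloped. Cycles discarded in the decomposition contain no sloped edge. This proves (ii).

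For (iii), each request picks a uniform terminal at each of its ends. Each terminal then has expected load at most $\Lambda/W$. Apply Lemma A.3 to the union of the matchings, with $t=O(\gamma^2\ell)=O(\ell^5)$, and then apply Lemma A.2. The only consequence of (T2) used here is the lower bound on the entries of $P^t$, which can be checked. $\square$

### C. Cutting the Sloped Edges

Fix a cluster $X\ne V$ with $|\delta(X)|\le z$, and one family of its router, with potential $\varphi$. Call $\varphi(v)$ the *level* of $v$. A *threshold* is a number in $\mathbb Z+\frac12$. An edge *crosses* a threshold that lies between the levels of its ends. Each path crosses each threshold at most once.

For $Y\subseteq X$, let $\rho(Y)$ be the largest number of paths that cross one threshold on edges of $G[Y]$. The function $\rho$ is monotone under inclusion and is at most $Wz$. At most $\rho(Y)$ edges of $G[Y]$ cross any threshold. In particular, if $\rho(Y)=0$ then $G[Y]$ has no sloped edge.

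*Lemma A.5:* Let $Y\subseteq X$ be a cluster with $r=\rho(Y)>0$. One can build a tree of $\beta$-linked sets of height at most three below $Y$, and route its torsos, so that every leaf $Y'$ satisfies one of the following:

- $\rho(Y')=0$ and $|\delta(Y')|\le|\delta(Y)|+2r$;
- $\rho(Y')\le0.9r$ and $|\delta(Y')|=O(r/\beta)$.

The intermediate nodes have boundary $O(r/\beta)$.

*Proof:* **Step 1: reducing the boundary.** Let $h$ be a median level of the inner ends of the edges of $\delta(Y)$. Split $Y$ into the parts below, at and above $h$.

By linkedness, the lower part meets at most $r/\beta$ edges of $\delta(Y)$, so its boundary is at most $2r/\beta$. The same holds for the upper part. The middle part has $\rho=0$ and boundary at most $|\delta(Y)|+2r$. Apply (T1) to each part to obtain the children of $Y$. This torso is small.

It remains to treat each child of the lower and upper parts, using two more levels. We rename such a child $Y$, so that $\rho(Y)\le r$ and $|\delta(Y)|\le2r/\beta$.

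**Step 2: atoms and pieces.** Each level of $Y$ has boundary at most $4r/\beta$. Partition it by (T1) into *atoms*. Let $Q$ be the torso that has the atoms as children. Order its vertices by level, with $o$ first.

At most $\kappa=8r/\beta$ edges leave any prefix of this order. Indeed, such an edge lies in $\delta(Y)$, or meets an atom on the last level of the prefix, or passes over that level. The three types contribute at most $2r/\beta$, $4.8r/\beta$ and $r$ edges.

A *piece* is a set of atoms that is $\alpha$-linked in $Q$ and has boundary at most $13\kappa$. It is connected in $Q$, because each of its components has a boundary edge.

A piece is also $\beta$-linked in $G$. To see this, take a cut of the piece with $c_1$ edges between atoms and $c_2$ edges inside atoms. Move each atom to the side that holds most ends of its boundary edges. At most $c_2/\alpha$ edge ends move. By linkedness in $Q$, one side of the original cut meets at most

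$$c_2/\alpha+(c_1+c_2/\alpha)/\alpha\le(c_1+c_2)/\beta$$

boundary edges of the piece.

We claim that any set $U$ of atoms can be partitioned into pieces of total boundary at most $1.44|\delta(U)|$. Scan $U$ in order, and close a slice as soon as it meets $10\kappa$ edges of $\delta(U)$. This makes at most $|\delta(U)|/(10\kappa)$ cuts, each of at most $\kappa$ edges. The slices have boundary at most $13\kappa$ each, and at most $1.2|\delta(U)|$ in total. Applying (T1) in $Q$ proves the claim.

**Step 3: choosing the children.** A piece is *thin* if its value of $\rho$ is at most $0.9r$, and *thick* otherwise. We maintain a partition of $Y$ into pieces, with torso $T$. Initially the pieces are the atoms, which are thin.

Order the pieces by their first atoms. At most $\kappa$ pieces straddle any position in $Q$, since pieces are connected. Hence at most $\kappa+13\kappa^2\le\kappa':=14\kappa^2$ edges leave any prefix of $T$.

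By a minimum cut computation, look for a set $U$ of thin pieces with $\mathrm{vol}_T(U)>4|\delta(U)|$. Any such set contains a set $U'$ with

$$2|\delta(U')|<\mathrm{vol}_T(U')\le30\kappa'.$$

If $\mathrm{vol}_T(U)\le30\kappa'$, take $U'=U$. Otherwise, cut $U$ into consecutive slices with volumes between $10\kappa'$ and $30\kappa'$. In some slice, the edges of $\delta(U)$ account for less than a quarter of the volume. Its other boundary edges number at most $2\kappa'$, which is at most a fifth of the volume. Take this slice as $U'$.

Repartition the atoms of $U'$ using the claim in Step 2. This decreases the number of edges of $T$, so the process terminates. The final pieces are the children of $Y$, and

$$\mathrm{vol}_T(U)\le4|\delta(U)|\quad\text{for every set $U$ of thin pieces.}\tag{3}$$

Each thick piece $Z$ was created inside some set $U'$. Intersect $Z$ with the thin pieces that formed $U'$, and apply (T1) to the intersections. The resulting children of $Z$ have $\rho\le0.9r$ and boundary at most $26\kappa$. The torso of $Z$ has $O(\kappa^2)\le z^3$ edges, so it is small.

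It remains to route $T$.

**Step 4: a backbone.** For each thick piece, choose a threshold that more than $0.9r$ paths cross inside it. These thresholds are distinct, since $\rho(Y)\le r$. List them as $\tau_1<\dots<\tau_n$, with pieces $Z_j$ and sets of paths $A_j$. Put $Z_0=o$, and call $Z_0,\dots,Z_n$ the *anchors*.

We claim that for each $0\le j<n$ there are at least $0.4r$ walks in $T$ from $Z_j$ to $Z_{j+1}$, and that all these walks together have congestion at most $2W'$.

The extended paths of Lemma A.4 begin and end at $o$. For $j=0$, follow the paths of $A_1$ backward to $o$.

Now let $j\ge1$. Fewer than $0.1r$ paths outside $A_{j+1}$ cross $\tau_{j+1}$ inside $Y$. Therefore more than $0.8r$ paths of $A_j$, followed forward, reach $Z_{j+1}$ or $o$ using only edges whose tails have levels in $(\tau_j,\tau_{j+1})$. Symmetrically, more than $0.8r$ paths of $A_{j+1}$, followed backward, reach $Z_j$ or $o$ using only edges whose heads have levels in that interval.

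Either we obtain $0.4r$ direct walks, or we obtain $0.4r$ walks from each side to $o$, which we concatenate. Each edge of each path is used at most once forward and once backward. This proves the claim.

**Step 5: cuts along the backbone.** We claim that for each $0\le j<n$, some cut of $T$ with $O(W'r/\beta^2)$ edges separates $Z_0,\dots,Z_j$ from the other anchors. For $j=0$, use $\delta(Y)$.

Let $j\ge1$. For a piece $Z$, let $\mathrm{lo}(Z)$ and $\mathrm{hi}(Z)$ count the edges of $\delta(Z)$ whose inner ends lie below and above $\tau_j$. Linkedness gives

$$\sum_Z\min\{\mathrm{lo}(Z),\mathrm{hi}(Z)\}\le r/\beta.\tag{4}$$

Put $Z_0,\dots,Z_j$ on the low side and the other anchors on the high side. Put each thin piece on the side of its larger count. Call an edge end *misplaced* if its level and its piece are on different sides.

A thin piece has $\min\{\mathrm{lo},\mathrm{hi}\}$ misplaced ends. For $1\le i\le j$, every path of $A_i$ enters $Z_i$ at a level below $\tau_i$, so $\mathrm{lo}(Z_i)\ge0.9r/W'$. Also $\mathrm{hi}(Z_i)\le13\kappa$. Hence $Z_i$ has $O(W'/\beta)\min\{\mathrm{lo},\mathrm{hi}\}$ misplaced ends. The case $i>j$ is symmetric.

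Every edge of the cut lies in $\delta(Y)$, crosses $\tau_j$, or has a misplaced end. The claim now follows from (4).

**Step 6: routing.** By (3) and the max-flow min-cut theorem, every thin piece $v$ can be given $\deg_T(v)$ paths to the anchors, with total congestion four. The demand ends at $v$ have load $O(\ell)\deg_T(v)$. Apply Lemma A.2, treating each path as one resource. This moves all demand ends to anchors with load $O(\ell)$.

The resulting items between anchors have a fractional routing of expected load $O(\ell)$. Send each item through the consecutive anchors between its ends. By Step 5, the items that pass between $Z_j$ and $Z_{j+1}$ have load $O(\ell W'r/\beta^2)$. Lemma A.2 distributes them over the walks of Step 4, with load $O(\ell W'/\beta^2)$ per walk. Every edge receives load $O(\ell W'^2/\beta^2)=\ell^{O(1)}$. $\square$

### D. Torsos without Small Bottlenecks

*Lemma A.6:* Given a torso $T$ with degrees at most $z^2$, one can either route it with load $O(\ell^3)$, or find a cut with $c\le z$ edges whose two sides both have volume greater than $2c$.

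*Proof:* **Step 1: bounded degree.** Replace each vertex of $T$ by a constant-degree graph of expansion at least one, with one vertex per incident edge. Call the resulting graph $H$, and let $m$ be its number of vertices.

Distribute the demand ends by Lemma A.2, with load $O(\ell)$ per vertex. By Lemma A.3, the demands have a fractional routing in $H$ of expected load $\mu=O(\ell^2)$. It suffices to route them in $H$. If $m\le20z$, Lemma A.2 does so, and we therefore assume $m>20z$.

We will use the inequality

$$|\delta_H(U)|\ge\min\{z,\ |U|/3,\ (m-|U|)/3\}\tag{5}$$

only for polynomially many explicitly computed sets $U$. Suppose it fails for one of them. Move each replacement graph to the side that contains most of its vertices. By expansion, at most $|\delta_H(U)|$ vertices move, and the cut does not grow. This gives the required cut of $T$. We may therefore assume (5) whenever we use it.

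**Step 2: stations.** Let $\psi(v)=\frac v{20}\big(2-\frac{\log v}{\log m}\big)$. We extract disjoint vertex sets, called *stations*.

By a minimum cut computation, find a nonempty set $X$ of still uncovered vertices with $|\delta(X)|<|X|/20$. Stop if none exists. For $U\subseteq X$, write

$$\mathrm{in}(U)=|E(U,X\setminus U)|,\qquad\mathrm{ex}(U)=|\delta(U)|-\mathrm{in}(U).$$

Shrink $X$ by two rules, each of which preserves $|\delta(X)|\le\psi(|X|)$.

- If $\mathrm{ex}(U)-\mathrm{in}(U)>|U|/10$, remove $U$. Such a set is found by a minimum cut, and it cannot be all of $X$. The invariant persists because $\psi'\le1/10$.
- If $0<|U|\le|X|/2$ and $\mathrm{in}(U)\le|U|/(40\log m)$, keep whichever of $U$ and $X\setminus U$ satisfies the invariant. One of them does, because $\psi(u)+\psi(v-u)-\psi(v)\ge u/(20\log m)$ for $u\le v/2$.

For the second rule we use the $O(\log m)$-approximation for sparsest cut [19]. When neither rule finds a set, $X$ becomes a station. Then $H[X]$ has expansion $\Omega(L^{-2})$, and

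$$2\,\mathrm{in}(U)\ge|\delta(U)|-|U|/10\qquad\text{for all }U\subseteq X.\tag{6}$$

Since $|\delta(X)|\le|X|/10$ and $m>20z$, inequality (5) gives $|X|\ge10z$.

Let $P$ be the lazy walk in a station. We show that, for some $t_0=O(\ell)$,

$$P^{t_0}(u,v)\le8/z\qquad\text{for all }u,v.\tag{7}$$

This is a local mixing argument in the style of [20]. Let $p$ be the distribution of the walk from a fixed vertex at some time, and suppose $\|p\|_2^2>8/z$. The vector $g=\max\{p-1/z,0\}$ has support of size at most $z$, and

$$\|g\|_2^2\ge\|p\|_2^2-2/z\ge\tfrac34\|p\|_2^2.$$

By (5) and (6), each superlevel set $U$ in its support has $\mathrm{in}(U)\ge|U|/9$. The sweep-cut form of Cheeger's inequality gives

$$\langle p,(I-P)p\rangle\ge\langle g,(I-P)g\rangle=\Omega(\|p\|_2^2).$$

Thus $\|Pp\|_2^2\le\langle p,Pp\rangle\le(1-\Omega(1))\|p\|_2^2$. After $O(\log z)$ steps the squared norm is at most $8/z$. Doubling the time and applying Cauchy–Schwarz proves (7).

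When extraction stops, every set $U$ of uncovered vertices has $|\delta(U)|\ge|U|/20$. So each vertex $v$ has an *access path* to a station vertex $\pi(v)$, with total congestion at most 20. Covered vertices have trivial access paths. Each vertex has $O(1)$ preimages under $\pi$.

The *region* of a station $X$ is $\pi^{-1}(X)$. Contract the regions to obtain a graph $H^*$. By (5), applied to a minimum cut of $H^*$, every cut of $H^*$ has at least $z$ edges.

**Step 3: zones and tests.** Apply (T3) to $H^*$, and view the members of $\mathcal S$ as vertex sets of $H$. If there is only one region, $\mathcal S$ is empty. Let $\partial S$ be the set of ports of $S$. The *zones* are the regions and the sets $\partial S$.

Define the following weight functions on $V(H)$, called *tests*. Each is zero outside the stated set.

- For $S\in\mathcal S$, let $\omega_S(v)=1/|\delta(S)|$ on $\partial S$.
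- For a station vertex $x$, let $\omega_x(v)=P^{t_0}(\pi(v),x)$ on the region of $x$.

Each test is supported in one zone, has entries at most $8/z$, and has total weight $O(1)$.

**Step 4: limiting visits to zones.** By Lemma A.2(a), give each demand $R=O(L)$ simple candidate paths. All candidates together put load $O(R\mu)\le L^2$ on each vertex.

Independently give each vertex an *exit mark* with probability $\varepsilon$ and an *entry mark* with probability $\varepsilon$. Shorten each candidate by traversing it as follows. If the current vertex has an exit mark and shares a zone with a later entry-marked vertex, *jump* to the last such vertex. Otherwise, take the next edge.

Put $s=L^2/\varepsilon$. We claim that, with high probability, each shortened candidate visits each zone at most $2s$ times. Fix a candidate and a zone.

The candidate is simple, so the exit mark of the current vertex is independent of the traversal so far. Hence the probability of $s$ initial visits to the zone without an exit mark is at most $e^{-L^2}$. The same bound applies to the event that the original candidate has $s$ final zone vertices without an entry mark. After leaving an exit-marked vertex of the zone, the traversal is at or beyond every entry-marked vertex of the zone on the candidate. So at most $s$ further visits occur. A union bound proves the claim.

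By Lemma A.1, with high probability the marked vertices also have weight $O(\varepsilon)$ in every test. Fix marks with both properties.

For each $S\in\mathcal S$, place an auxiliary constant-degree expander on the marked vertices of $\partial S$. Call its edges *express edges*. A jump between different regions has both ends in some $\partial S$. By Lemmas A.3 and A.2, we can replace all such jumps, in all candidates, by paths in these expanders. The total load on each express edge is $O(L^3)\le L^4$.

**Step 5: choosing candidates.** Each demand independently picks a uniform shortened candidate. Call an edge of $H$ *overloaded* if its load exceeds $12\mu+\ln(2/\varepsilon)=O(\ell^2)$. By Lemma A.1, this has probability at most

$$\sum_k(ek)^{-\ln(2/\varepsilon)}\le\varepsilon.$$

Let $D$ consist of the marked vertices and the ends of overloaded edges. Within any zone, the choice of one demand affects membership in $D$ for at most $2sR$ vertices. Apply Lemma A.1 with $q=2sR$ and $a=8/z$. Since $\varepsilon z/(sR)=\Omega(L^3)$, with high probability

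$$\omega(D)=O(\varepsilon)\qquad\text{for every test }\omega.\tag{8}$$

**Step 6: bypasses between regions.** Let $F$ be the set of overloaded edges and express edges that join different regions. Each vertex meets $O(L)$ edges of $F$.

If $S\in\mathcal S$ separates an edge of $F$, then its end in $S$ belongs to $D\cap\partial S$. This is immediate for an overloaded edge. For an express edge built for $S'$, laminarity forces $S\subset S'$, and a port of $S'$ that lies in $S$ is a port of $S$. By (8), $S$ therefore separates $O(L\varepsilon)|\delta(S)|$ edges of $F$.

By (T3), the edges of $F$ can simultaneously send $1/(\varepsilon L^6)=L^{c_0+10}$ units each in $H^*$, with congestion one. By (T4), each obtains $L^{10}$ simple paths in $H^*$, with total congestion $O(1)$.

For each edge of $F$, divide its paths into $L^4$ batches of size $L^6$. Independently select one uniform path from each batch. Let $D'$ be the set of ends in $H$ of the edges on selected paths.

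A simple path in $H^*$ has at most two edge ends in any region, so a batch contributes at most $16/z$ to $\omega_x(D')$. Each vertex of $H$ is an edge end for $O(1)$ paths, so the contributions have total mean $O(L^{-6})$. By Lemma A.1 and (8), with high probability

$$\omega_x(D\cup D')=O(L^{-6})\qquad\text{for every station vertex }x.\tag{9}$$

The items on an edge of $F$ have load at most $L^4$. Lemma A.2 distributes them over its $L^4$ selected paths, with load $O(\ell)$ per path.

**Step 7: closing the gaps.** The route of each demand now consists of retained edges of $H$ and of *gaps* between two vertices of one region. The retained edges are the non-overloaded edges of its shortened candidate and the edges of its selected paths. All remaining overloaded edges, express edges and jumps stay within a region, and we count them as gaps.

Merge consecutive gaps. Every gap end lies in $D\cup D'$. It is also an end of the demand, or is next to a retained edge on the route. Retained edges have load $O(\ell^2)$, so the gap ends at each vertex have load $O(\ell^2)$.

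Move the gap ends along their access paths, which adds load $O(\ell^2)$. In any profile, the resulting vector $y$ of end weights on a station satisfies $\|y\|_\infty=O(\ell^2)$. By (9), it also satisfies $\|P^{t_0}y\|_\infty=O(\ell^2L^{-6})$.

Apply Lemma A.3 inside the station, with $t=O(L^5)$. Since $P$ does not increase the maximum norm, the expected load is

$$O(\ell^2t_0+t\ell^2L^{-6})=O(\ell^3).$$

These paths have length $O(L^5)$, so Lemma A.2 closes all gaps with load $O(\ell^3)$. $\square$

### E. Building the Tree

The root $V$ is a checkpoint, and every checkpoint will have boundary at most $z$. Singletons are not processed further. Below a checkpoint $X$ with $|X|\ge2$, perform three operations.

1. Split off one vertex and apply (T1) to the rest. This torso is small.
2. If $X\ne V$, consider each family of its router in turn. Apply Lemma A.5 to the current leaves until they all have $\rho=0$ for that family. This takes $O(\log(Wz))=O(\ell)$ rounds per family.
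3. For each current leaf $Y$, start with singleton children and apply Lemma A.6. If it returns a cut, take the side that does not contain $o$. Repartition the union of its children by (T1), and try again.

In operation 3, each repartition replaces children of total degree more than $2c$ by children of total degree at most $1.2c$. The process therefore ends, after polynomially many attempts, with a routed torso. Its children have boundary at most $z$, and they are the next checkpoints.

All boundaries during these operations are at most $z+5+O(Wz/\beta)+2\gamma Wz\le z^2$. So every node is a cluster. The tree has three properties.

- Consecutive checkpoints are at most $\eta=O(\ell^3)$ levels apart.
- No edge inside a checkpoint is sloped for any family of the preceding checkpoint.
- Every torso is routed with load at most some $\Lambda_0=\ell^{O(1)}$.

Operation 1 makes each checkpoint strictly smaller than the preceding one, so the tree has polynomial size.

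### F. Joining the Paths

Consider a demand with ends $u,v$, and let $Y_0$ be the lowest node that contains both. The demand has a path in the torso of $Y_0$. It also has a path in the torso of each non-leaf node that contains exactly one of its ends.

Let $Y$ be a node below $Y_0$ that contains $u$. Its torso path runs from the child containing $u$ to $o$. Let $x_Y$ be the inner end of the last edge of this path. For the leaf $\{u\}$, put $x_Y=u$.

We connect $u$ to $x_Y$ inductively. Start at $x_{Y'}$, where $Y'$ is the child containing $u$, and follow the torso path of $Y$ without its last edge. Each passage through a child is recorded as a request to that child. Do the same from $v$, and join the two halves along the torso path of $Y_0$ in the same way.

An edge of $G$ is traversed directly only in the torso of the lowest node that contains both its ends. Direct traversals therefore have load at most $\Lambda_0$.

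Each end of a request to $Y$ corresponds to a use of an edge of $\delta(Y)$, either in the torso of $Y$ or in that of its parent. Since degrees are at most five, these ends have load at most $10\Lambda_0$ at each port. Requests to singletons are trivial.

We serve the requests from the top down, keeping a simple path for each of them.

At a node $Y$ that is not a checkpoint, we use its router. By Lemma A.4, this adds load at most some $\Lambda_1=\ell^{O(1)}$ to the edges of $G[Y]$.

At a checkpoint $X\ne V$, we first examine the paths of the requests to its ancestors. We remove each nontrivial maximal subpath in $G[X]$. The ends of such a subpath are ports of $X$, so it defines a further request to $X$. We then route all requests to $X$ through its router.

Put $\Lambda=2\eta\Lambda_1+\Lambda_0+\ell^4$. We claim that when a checkpoint $X$ is reached, the request paths put load at most $\Lambda$ on each edge of $G[X]$.

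The root has no requests, so the claim holds for the root and for the checkpoints that directly follow it. Suppose it holds at $X\ne V$. The ends of all requests to $X$ have load at most $5\Lambda+10\Lambda_0=O(\Lambda)$ per port. By Lemma A.4(iii), each router path receives load

$$\Theta=O(\Lambda/\ell^3+\ell)=O(\Lambda/\ell^3).$$

An edge inside a next checkpoint is not sloped for any family, so it lies on at most $\gamma$ router paths. Its load after the rerouting is at most

$$\gamma\Theta=O(\Lambda/\ell)\le\Lambda/2.$$

The intermediate nodes add at most $\eta\Lambda_1\le\Lambda/2$. Processing a node never increases a load outside that node. This proves the claim.

Finally, fix any edge, and consider the last checkpoint that contains both its ends. Just after that checkpoint is processed, the request paths put load at most $\gamma W'\Theta$ on the edge. At most $\eta$ later nodes contain it. Including the direct traversals, its final load is at most

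$$\gamma W'\Theta+\eta\Lambda_1+\Lambda_0=\ell^{O(1)}.$$

There are polynomially many original requests, and each holds one simple path at a time. So the whole procedure runs in expected polynomial time. Contracting the grids and undoing the normalization proves Theorem 4.1. $\square$
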